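\documentclass[11pt]{article}
\usepackage{times,natbib,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{^{\sf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Local equivalence of the generalized Fellner-Schall method and exact marginal likelihood in correctly specified smooth models, up to a sharp leverage exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For non-Gaussian likelihoods, the generalized Fellner-Schall method makes a Laplace approximation and then discards part of its gradient. We determine what this costs when the data come from the mixed model that the penalties define, with $n$ conditionally independent observations from a regular density, bounded prior variances for the linear predictors, and any polynomial number of coefficients. Let $h$ bound the leverages of the linear predictors and of each penalty's share in them. (i) If $h\le n^{-1/3-\epsilon}$, the Fellner-Schall estimating function is within $n^{o(1)}(n^{1/2}h+nh^2)$ of the score of the {\em exact} marginal likelihood. For a non-concave log likelihood this requires that a uniformly accurate pilot estimator exist. (ii) If also the information about the log smoothing parameters is of order $nh\ge n^\epsilon$, the iteration converges locally, and its limit attains the local maximum of the exact log marginal likelihood to within $o_p(1)$. This allows up to $n^{2/3-\epsilon}$ effective degrees of freedom. (iii) The exponent cannot be improved, either for the Fellner-Schall method or for full Laplace optimization: in a Poisson example their leading biases are equal and opposite. (iv) Results (i) and (ii) still hold when the Hessian is replaced by the outer product of the scores, so that first derivatives suffice. In contrast, quasi-Newton Hessians built only from the optimization path can give inconsistent estimates.
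\end{abstract}

\section{Introduction}

This paper asks what is lost by estimating smoothing parameters with the generalized Fellner-Schall method of \cite{wf} when the likelihood is not Gaussian. The method extends the iterations of \cite{fellner} and \cite{schall} to overlapping penalties and general regular likelihoods. It needs two derivatives of the log likelihood, where direct optimization of the Laplace approximate marginal likelihood \citep{wps} needs three or four. Three questions about it remain. Firstly, it omits the dependence of the Hessian on the smoothing parameters, as PQL does \citep{bc}, on the ground that this vanishes in large samples. With a growing basis the omitted term can instead diverge. Secondly, the Laplace criterion is itself an approximation to an integral of growing dimension. Thirdly, Wood and Fasiolo close by asking whether a quasi-Newton Hessian would allow the method to run on first derivatives alone. We address all three, by comparing the iteration directly with the exact marginal likelihood.

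To set out the problem, let $y_1,\ldots,y_n$ be independent given $\beta\in\mathbb{R}^p$, with log densities $l_i(\eta_i)$, and let
\beq
\eta_i=o_i+X_i\beta\in\mathbb{R}^K,\qquad \beta\sim N(0,S_\rho^{-1}),\qquad S_\rho=S_0+\sum_{j=1}^m\lambda_jS_j,\qquad \rho_j=\log\lambda_j. \label{model}
\eeq
The $o_i$ are offsets, and $K>1$ allows location, scale and shape models. The $S_j$ are positive semi-definite and may overlap. The known matrix $S_0$ gives a proper prior to any coefficients that would otherwise be unpenalized, so that $S_\rho$ is positive definite. Let $X$ stack the $X_i$, let $l=\sum_il_i$, and let $\hat\beta$ be a mode of $l-\beta\ts S_\rho\beta/2$. With $\hat H=\sum_iX_i\ts\omega_i(\hat\eta_i)X_i$ and $\hat V=(\hat H+S_\rho)^{-1}$, the update is
\beq
\lambda_j^*=\lambda_j\frac{d_j}{b_j},\qquad d_j=\lambda_j\tr\{(S_\rho^{-1}-\hat V)S_j\},\qquad b_j=\lambda_j\hat\beta\ts S_j\hat\beta. \label{update}
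\eeq
Its fixed points are the zeros of $U^\omega(\rho)=(d-b)/2$. We consider three weights,
$$
\omega_i=-l_i'',\qquad \omega_i=W_i=\E(l_i'l_i'^{\sf T}\mid\eta_i),\qquad \omega_i=l_i'l_i'^{\sf T}.
$$
The first two are those of \cite{wf}. The third is the outer product of \cite{bhhh}, which needs only first derivatives and is always positive semi-definite. The standards of comparison are the exact log marginal likelihood $l_M(\rho)$, and its Laplace approximation
$$
l_L(\rho)=l(\hat\beta)-\hat\beta\ts S_\rho\hat\beta/2+\log|S_\rho|/2-\log|\hat H+S_\rho|/2,\qquad \omega_i=-l_i''.
$$

Suppose that the model has $\tau$ effective degrees of freedom, spread evenly over the observations and the penalties, with $n^\epsilon\le\tau\le n^{2/3-\epsilon}$. Under the assumptions of sections \ref{sec.why} and \ref{sec.conv}, our main result is that (\ref{update}) converges locally, for each weight, to a limit $\hat\rho$ with
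$$
|\hat\rho-\hat\rho_M|\le n^{o(1)}(n^{-1/2}+\tau/n),
$$
where $\hat\rho_M$ is the local maximizer of $l_M$. This is negligible beside the sampling error, of order $\tau^{-1/2}$. The conclusion can fail at $\tau\asymp n^{2/3}$, and then it can fail for the maximizer of $l_L$ too.

Existing support for these approximations is mostly through the accuracy of Laplace's method itself. \cite{sm} suggest the condition $p=o(n^{1/3})$, and \cite{kkf} and \cite{wps} treat spline bases that grow slowly. \cite{spok} replaces $p$ by an effective dimension, and \cite{kats} obtains conditions of the form $p^2=o(n)$. \cite{ogden} points out that for inference it is the error in the score that matters, and we follow that view. The biases of PQL and Laplace estimators with independent clusters are studied by \cite{bl} and \cite{vonesh}, and the exponent $2/3$ is familiar from unpenalized M-estimation \citep{portnoy}. We need neither independent clusters nor an accurate approximation to the value of the integral, and $p$ may exceed $n$. On the third question, \cite{k25,k26} develop secant versions of (\ref{update}), and give conditions under which they approach the Hessian based update.

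Section \ref{sec.why} compares the estimating functions, and section \ref{sec.conv} deduces convergence and compares the estimates. Section \ref{sec.ex} checks the assumptions for splines and shows that the exponent is sharp. Section \ref{sec.qn} considers quasi-Newton Hessians.

\section{Why the approximations work \label{sec.why}}

Throughout, $K$ and $m$ are fixed, while everything else may depend on $n$. The data follow (\ref{model}) with $\rho=\rho^0$, and $\cR$ is a cube of arbitrary fixed size centred on $\rho^0$. The positive constants $c$ and $C$ may change from line to line. An event has {\em overwhelming probability} if its complement has probability $O(n^{-a})$ for every $a$. We write $Z\prec z$, or $Z=O_\prec(z)$, if $|Z|\le n^\epsilon z$ with overwhelming probability for every $\epsilon>0$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\medskip\noindent{\bf Assumption 1}: Each $l_i$ has four continuous derivatives on $\mathbb{R}^K$, and $W_i(\eta)\succeq e^{-C(1+|\eta|)}I$. For $1\le r\le4$ and every $q\ge1$,
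$$
\E\Big\{\sup_{|\eta'-\eta|\le1}|l_i^{(r)}(\eta')|^q\ \Big|\ \eta_i=\eta\Big\}\le e^{C_q(1+|\eta|)}.
$$
The integral of the density, and expectations of products of its log derivatives, can be differentiated under the integral sign, as long as no derivative beyond the fourth arises.

\medskip\noindent This gives the usual identities $\E(l_i'\mid\eta_i)=0$ and $\E(\omega_i\mid\eta_i)=W_i$. It holds for logistic regression, for Poisson, gamma and compound Poisson Tweedie regression with a log link and known scale and power, and for the Gaussian model with predictors for the mean and log standard deviation.

\medskip\noindent{\bf Assumption 2}: $p\le n^C$ and $|o_i|+\|X_iS_{\rho^0}^{-1}X_i\ts\|\le C$. For some fixed $\epsilon_0>0$ there is an $h\in[n^{-1},n^{-1/3-\epsilon_0}]$ such that, for all $i$, $j$ and $\rho\in\cR$,
$$
\|Z(X\ts X+S_\rho)^{-1}Z\ts\|\le h\quad\text{for } Z=X_i\text{ and for }Z=\lambda_jX_iS_\rho^{-1}S_j.
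$$

\noindent The choice $Z=X_i$ gives the leverages of the unweighted Gaussian fit. When the penalties act on separate terms, the second choice gives the posterior variance of term $j$ at observation $i$ in that fit, so it limits confounding between terms.

\medskip\noindent{\bf Assumption 3}: Either every $l_i$ is concave, or there is an estimator $\check\eta$ with $\max_i|\check\eta_i-\eta_i|\le n^{-\epsilon_0}$ with overwhelming probability, uniformly over true values of $\rho$ in $\cR$.

\medskip\noindent This serves only to let the data identify the relevant mode. Now put
$$
\Delta=n^{1/2}h,\qquad\gamma=h^{1/2}(1+\Delta).
$$
By Assumption 2, $\gamma$ is bounded by a negative power of $n$, although $\Delta$ may diverge.

\begin{theorem}\label{t.score}
Let Assumptions 1 and 2 hold, and let $\omega$ be any of the three weights.

(a) With overwhelming probability the penalized log likelihood has, for every $\rho\in\cR$, a strict local maximum $\hat\beta$, with $\sup_\rho\max_i|X_i(\hat\beta-\beta)|\prec\gamma$. For any fixed $\epsilon>0$, no other stationary point has all its linear predictors within $n^{-\epsilon}$ of the true ones. Using this mode,
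$$
\sup_{\rho\in\cR}|U^\omega(\rho)-\nabla l_L(\rho)|\prec\Delta+\Delta^2.
$$

(b) If Assumption 3 also holds, then
$$
\sup\{|U^\omega(\rho)-\nabla l_M(\rho)|:\rho\in\cR,\ l_M(\rho)\ge l_M(\rho^0)-\log n\}\prec\Delta+\Delta^2.
$$
\end{theorem}

We will compare all the scores with one quantity, the Gaussian score of the model linearized at the true $\beta$. The leading errors are sums over observations. Bounding their terms separately gives order $nh^{3/2}$, which is adequate only for $\tau\ll n^{1/2}$. To go further we need cancellation between the terms, and the difficulty is that their coefficients depend on $\beta$ through the weights.

\subsection{Cancellation in sums over the observations}

We use three standard inequalities. In each, $q\ge2$, $\|\cdot\|_q$ is the $L^q$ norm and $C_q$ depends only on $q$. Firstly, for a standard normal vector $\beta$ and a continuously differentiable vector field $G(\beta)$, Meyer's inequality \citep[Proposition 1.5.8]{nualart} gives
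\beq
\|\beta\ts G-\dv G\|_q\le C_q\big\|\,|G|+\|\nabla G\|_F\big\|_q. \label{meyer}
\eeq
Secondly, if $Z$ is a function of independent variables, and $Z^{(k)}$ results from resampling the $k$th, then \citep{bblm}
\beq
\|Z-\E Z\|_q\le C_q\Big\|\Big\{\sum_k(Z-Z^{(k)})^2\Big\}^{1/2}\Big\|_q. \label{es}
\eeq
Thirdly, by symmetrization and Khintchine's inequality, a sum of independent centred vectors $x_i$ has $L^q$ norm at most $C_q\|(\sum|x_i|^2)^{1/2}\|_q$. For symmetric $p\times p$ matrices the same holds in operator norm, with $\|\sum x_i^2\|\log(2p)$ in place of $\sum|x_i|^2$ \citep[see][]{tropp}.

Change coordinates so that $S_{\rho^0}=I$, making $\beta$ standard normal. Fix $\rho\in\cR$ and write $S=S_\rho$ and $P_j=\lambda_jS_j$. Functions of $\eta_i$ shown without an argument are evaluated at its true value. Let $s$ stack the $l_i'$, let $W$ be block diagonal with blocks $W_i$, and put
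$$
A=X\ts WX,\qquad V=(A+S)^{-1},\qquad M=I+X\ts X,\qquad\tilde X=XM^{-1/2}.
$$
The symbol $\Xi$ denotes any of the block diagonal matrices with blocks $\pm(\omega_i-W_i)$. For a stacked vector, $|u|_\infty=\max_i|u_i|$ and $|u|_4^4=\sum_i|u_i|^4$. Square brackets denote the action of a tensor.

The $\eta_i$ are normal with bounded means and variances, so $\exp(C\max_i|\eta_i|)\prec1$. Hence $W_i^{-1}$, the first four derivatives of $l_i$, and $\omega_i$ with its first two derivatives, are all $\prec1$, uniformly in $i$ and within unit distance of $\eta_i$. These bounds, and all the bounds $Z\prec z$ of this subsection, hold in the stronger sense that $\|Z\|_q=O(n^\epsilon z)$ for every $q$ and $\epsilon$. The quantities in this subsection are Lipschitz in $\rho$ with constant $\prec n^C$. So a union bound over a grid makes each bound uniform on $\cR$.

Let $B$ denote any linear combination of $I,P_1,\ldots,P_m$ with bounded deterministic coefficients, such as $S$. A {\em chain} $L$ is a product of a fixed number of factors $V$, at least one, separated by deterministic matrices of bounded norm. Examples are $V$ and $VP_jV$. Since $M\succeq I$, every chain has $\|M^{1/2}LM^{1/2}\|\prec1$. Also $\|\tilde X\|\le1$, and $\|X_iBM^{-1/2}\|^2\le Ch$ by Assumption 2. Therefore
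\beq
\|X_iBLX_k\ts\|\prec h,\qquad\|X_iBLX\ts\|^2\prec h,\qquad\|XL\|+\|XLX\ts\|\prec1. \label{basic}
\eeq
Let $D(u)$ denote a block diagonal matrix whose $i$th block has norm $|u_i|O_\prec(1)$. Then
\beq
\|D(u)X\|_F\le|u|O_\prec(1),\qquad\|D(u)XBM^{-1/2}\|_F\le|u|O_\prec(h^{1/2}). \label{diag}
\eeq
Since ${\rm d}V=-VX\ts({\rm d}W)XV$, the Jacobian of $Lx$ with respect to $\beta$, for fixed $x$, is a finite sum of terms
\beq
L_1X\ts D(XL_2x)X. \label{jac}
\eeq
Here $L_1$ and $L_2$ are chains, and the $i$th block of $D(u)$ is $-W_i'$ contracted with $u_i$.

Finally, a {\em field} $f$ is a fixed linear combination of vectors $XLX\ts s$ and $XLB\beta$. The terms of the second kind make up $\bar f=\E(f\mid\beta)$.

\begin{lemma}\label{l.size}
Every field satisfies $|f|_\infty\prec\gamma$, $|f|_4^2\prec\Delta$ and $|f|^2\prec nh$. Furthermore
$$
|\tilde X\ts s|^2\prec nh,\qquad\|\tilde X\ts\Xi\tilde X\|\prec h^{1/2},\qquad\|\tilde X\ts\Xi\tilde X\|_F\prec\Delta,\qquad|\tilde X\ts\Xi f|\prec\Delta.
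$$
\end{lemma}
\begin{proof}
Given $\beta$, each entry of $XLX\ts s$ is a sum of independent centred terms, and is $\prec h^{1/2}$ by (\ref{basic}). An entry of $XLB\beta$ is $\beta\ts G$ with $G=BL\ts x$, where $x\ts$ is a row of $X$. By (\ref{basic})--(\ref{jac}), $|G|+\|\nabla G\|_F\prec h^{1/2}$. So by (\ref{meyer}) the entry is $\dv G+O_\prec(h^{1/2})$.

By (\ref{jac}) and the first bound in (\ref{basic}), $\dv G$ is a finite sum of terms $t\ts XL_2x$, where $|t|_\infty\prec h$ and $t$ does not depend on $x$. The vector of these divergences is therefore a finite sum of vectors $XL_2\ts X\ts t$. Each has Euclidean norm $\prec\Delta$ and entries $\prec h^{1/2}\Delta$. It follows that $|f|_\infty\prec\gamma$, that $|f|_4^4\prec nh^2+\gamma^2\Delta^2\prec\Delta^2$, and that $|f|^2\le n^{1/2}|f|_4^2\prec nh$.

The next three bounds are Khintchine's inequality given $\beta$, using $\|\tilde X_i\|^2\le h$ and $\sum_i\tilde X_i\ts\tilde X_i\preceq I$. The same inequality gives $|\tilde X\ts\Xi\bar f|\prec h^{1/2}(nh)^{1/2}=\Delta$. For the remaining terms of $f$,
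$$
|\tilde X\ts\Xi XLX\ts s|\le\|\tilde X\ts\Xi\tilde X\|\,\|M^{1/2}LM^{1/2}\|\,|\tilde X\ts s|\prec\Delta.\qedhere
$$
\end{proof}

\begin{lemma}\label{l.cancel}
Let $f$, $f'$ and $f''$ be any fields and let $g_i=X_iBLX_i\ts$. Let $T_i$ be third order tensors depending on $(y_i,\eta_i)$, with conditional means $\kappa_i(\eta_i)$, such that $T_i$ and the derivative of $\kappa_i$ are $\prec1$. Then each of
$$
Z_1=\sum_iT_i[g_i,f_i],\qquad Z_2=f\ts\Xi f',\qquad Z_3=\sum_iT_i[f_i,f_i',f_i'']
$$
is $\prec\Delta+\Delta^2$.
\end{lemma}
\begin{proof}
{\em Variation given $\beta$.} Write $f=\bar f+vs$, and define $v'$ and $v''$ likewise. By (\ref{basic}), $v_{ik}\prec h$ and $\sum_i\|v_{ik}\|\|v'_{ik}\|\prec h$. Resampling $y_k$ changes $f_i$ by $v_{ik}O_\prec(1)$, and also changes $T_k$ and $\Xi_k$. In the resulting change of $Z_r$, the terms linear in $v$ are $(v\ts a)_kO_\prec(1)$, where for $r=1,2,3$ respectively
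$$
a_i=T_i[g_i,\cdot],\qquad a=\Xi f',\qquad a_i=T_i[\cdot,f_i',f_i''].
$$
In each case $|v\ts a|\prec\Delta$ by Lemma \ref{l.size}, and the same goes for $v'$ and $v''$. Terms of higher degree in these matrices are $\prec h$. The change in $T_k$ or $\Xi_k$ contributes $(h+|f_k|^2+|f_k'|^2+|f_k''|^2)O_\prec(1)$. The sum over $k$ of the squared changes is thus $\prec\Delta^2$, and (\ref{es}) gives $Z_r-\E(Z_r\mid\beta)\prec\Delta$.

{\em Conditional means.} Given $\beta$, $f_i-v_{ii}s_i$ is independent of $y_i$. We claim that, up to $O_\prec(\Delta^2)$, each $\E(Z_r\mid\beta)$ is a finite combination of sums of the forms
$$
\bar Z_1=\sum_i\kappa_i[g_i,\bar f_i],\qquad\bar Z_3=\sum_i\kappa_i[\bar f_i,\bar f_i',\bar f_i''].
$$
For $Z_1$, the terms $v_{ii}s_i$ contribute $O_\prec(nh^2)$, and what remains has mean $\bar Z_1$. For $Z_2$, only terms containing $v_{ii}s_i$ or $v_{ii}'s_i$ have non-zero mean. Those containing both contribute $O_\prec(nh^2)$. The others have the form $\bar Z_1$, with $\kappa_i=\E(s_i\otimes\Xi_i\mid\eta_i)$.

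For $Z_3$, deleting $v_{ii}s_i$ and its analogues costs $O_\prec(h\cdot nh)$, after which $T_i$ can be replaced by $\kappa_i$. Expand the remaining third moment in cumulants. The product of the means gives $\bar Z_3$. The third cumulant is $\sum_k\|v_{ik}\|\|v'_{ik}\|\|v''_{ik}\|O_\prec(1)\prec h^2$ for each $i$. Each covariance is, up to $O_\prec(h^2)$, a combination of matrices $X_iLAL'^{\sf T}X_i\ts$. Since $VAV=V-VSV$, the matrix $LAL'^{\sf T}$ is a difference of chains, so these terms have the form $\bar Z_1$. This proves the claim.

{\em Variation in $\beta$.} By linearity take $\bar f=XLB\beta$, and similarly for $\bar f'$ and $\bar f''$. Both $\bar Z_1$ and $\bar Z_3$ equal $a\ts\bar f$, for an $a(\beta)$ with $|a|\prec\Delta$. Apply (\ref{meyer}) to $G=BL\ts X\ts a$, for which $|G|\prec\Delta$. The terms of $\nabla G$ that come from differentiating $L$ are $BL_1X\ts D(u)X$ with $|u|\prec\Delta$. They have Frobenius norm $\prec\Delta$ and trace $\prec hn^{1/2}\Delta=\Delta^2$. It therefore suffices to show that
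\beq
\|\nabla a\|_F+|\tr(BL\ts X\ts\nabla a)|\prec\Delta+\Delta^2. \label{goal}
\eeq

For $\bar Z_1$ we have $a_i=\kappa_i[g_i,\cdot]$. The differential of $g_i$ is a finite sum of terms
$$
-\sum_k(X_iBL_1X_k\ts)({\rm d}W_k)(X_kL_2X_i\ts).
$$
So $\nabla a=\Theta X$, where $\sum_k\|\Theta_{ik}\|\prec h$ for each $i$, by (\ref{basic}) and the Cauchy-Schwarz inequality. Since the $\|X_k\|$ are bounded, $\|\nabla a\|_F^2\prec nh^2$. The trace in (\ref{goal}) is $\sum_{i,k}\tr(X_kBL\ts X_i\ts\Theta_{ik})\prec nh^2$. This settles $\bar Z_1$.

For $\bar Z_3$ we have $a_i=\kappa_i[\cdot,\bar f_i',\bar f_i'']$. Up to exchanging $\bar f'$ and $\bar f''$, the terms of $\nabla a$ are of three kinds:
$$
D(w)X,\qquad D(\bar f'')XL'B',\qquad D(\bar f'')XL_1X\ts D(z)X,
$$
where $|w_i|=|\bar f_i'||\bar f_i''|$ and $z=XL_2B'\beta$ is a field. By (\ref{diag}) and Lemma \ref{l.size}, the first two have Frobenius norm $\prec\Delta$, and the third has Frobenius norm $\prec\gamma(nh)^{1/2}=\Delta+\Delta^2$. The first contributes $\sum_i|w_i|O_\prec(h)\prec\Delta^2$ to the trace in (\ref{goal}). The second contributes a sum of the form $\bar Z_1$, with $g_i=X_iL'B'BL\ts X_i\ts$, and this has just been bounded. The third contributes at most
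$$
\|D(z)XBL\ts X\ts\|_F\,\|D(\bar f'')XL_1X\ts\|_F\prec\Delta^2,
$$
by (\ref{diag}). Hence (\ref{goal}) holds.
\end{proof}

The linearized estimate and twice its Gaussian score are
$$
\tilde\beta=V(A\beta+X\ts s)=\beta+V(X\ts s-S\beta),\qquad Q_j=\tr(P_jF)-\tilde\beta\ts P_j\tilde\beta,
$$
where $F=S^{-1}-V=VAS^{-1}$.

\begin{lemma}\label{l.quad}
We have $\tr F+|\tilde\beta|^2\prec nh$. For $\Gamma=P_j$ or $\Gamma=P_jVP_k$,
$$
\tilde\beta\ts\Gamma\tilde\beta=\tr\{\Gamma V(A+A^2)V\}+O_\prec\{(nh)^{1/2}\}.
$$
\end{lemma}
\begin{proof}
$F$ is increasing in $A$, and multiplying $A$ by $t\ge1$ multiplies $F$ by at most $t$. So $F$ is at most $O_\prec(1)$ times the deterministic matrix $S^{-1}-(S+X\ts X)^{-1}$, whose trace is $O(nh)$. As $F^2\preceq CF$, this bounds both $\tr F$ and $|VA\beta|^2=|FS\beta|^2$. Lemma \ref{l.size} bounds $|VX\ts s|^2$.

Resampling $y_k$ changes $\tilde\beta\ts\Gamma\tilde\beta$ by $\{|X_kV(\Gamma+\Gamma\ts)\tilde\beta|+h\}O_\prec(1)$. By (\ref{es}), the quadratic form is within $O_\prec\{(nh)^{1/2}\}$ of its conditional mean, $\tr(\Gamma VAV)+\beta\ts G$, where $G=AV\Gamma VA\beta$. Since $VA=I-VS$, the matrix $AV\Gamma VA$ is a constant plus terms $BLB'$. Thus $\nabla G$ is $AV\Gamma VA$ plus terms $BL_1X\ts D(z)X$, with $z$ a field. Both $|G|$ and $\|\nabla G\|_F$ are $\prec(nh)^{1/2}$. The traces of the extra terms have the form $Z_1$, and $\Delta+\Delta^2=\gamma(nh)^{1/2}$. Now apply (\ref{meyer}).
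\end{proof}

At $\rho=\rho^0$ we have $V(A+A^2)V=F$, and so $Q(\rho^0)\prec(nh)^{1/2}$.

\subsection{Comparison with the Laplace approximation}

\begin{proof}[Proof of Theorem \ref{t.score}(a)]
{\em The mode.} Let $\xi=X(\tilde\beta-\beta)$, which is a field, and write $|r|_M=|M^{1/2}r|$. Define $N_i(u_i)=l_i'(\eta_i+u_i)-s_i+W_iu_i$. Then $\tilde\beta+r$ is stationary exactly when
\beq
r=VX\ts N(\xi+Xr). \label{fixed}
\eeq
With $\Xi_i=l_i''+W_i$ and $|u_i|\le1$, Taylor's theorem gives
\beq
N_i(u_i)=\Xi_iu_i+l_i'''[\cdot,u_i,u_i]/2+|u_i|^3O_\prec(1). \label{taylor}
\eeq
By Lemma \ref{l.size}, the right side of (\ref{fixed}) has $M$-norm $\prec\Delta$ at $r=0$. In the same norm its Jacobian is of size $(h^{1/2}+|\xi+Xr|_\infty)O_\prec(1)$. Also $|Xr|_\infty\le h^{1/2}|r|_M$. So for small $\epsilon$, with overwhelming probability, it is a contraction of the ball $|r|_M\le n^\epsilon\Delta$. Its fixed point defines $\hat\beta=\tilde\beta+r$, and $u=X(\hat\beta-\beta)$ satisfies
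\beq
|r|_M\prec\Delta,\qquad|u|_\infty\prec\gamma,\qquad|u|_4^2\prec\Delta,\qquad|u|^2\prec nh. \label{mode}
\eeq
The same Jacobian bound shows that the penalized log likelihood has a negative definite Hessian on the convex set where all the predictors are within $n^{-\epsilon}$ of the truth. This proves the assertions about $\hat\beta$. It is differentiable in $\rho$ by the implicit function theorem.

{\em The denominator.} Let $f=XVP_j\tilde\beta$, which is a field. By (\ref{fixed}),
$$
b_j=\tilde\beta\ts P_j\tilde\beta+2f\ts N(u)+O_\prec(\Delta^2).
$$
Insert (\ref{taylor}), and replace $u$ by $\xi$ in its first two terms. Up to factors $O_\prec(1)$ the errors are
$$
|\tilde X\ts\Xi f|\,|r|_M,\qquad|f|_4(|u|_4+|\xi|_4)|Xr|,\qquad|f|_4|u|_4^3,
$$
and each is $\prec\Delta^2$. What remains of $2f\ts N(u)$ is $2f\ts\Xi\xi+\sum_il_i'''[f_i,\xi_i,\xi_i]$, which is $\prec\Delta+\Delta^2$ by Lemma \ref{l.cancel}.

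{\em The numerator.} $\hat H-A=X\ts\{\Xi+D(u)\}X$, where now $\Xi_i=\omega_i-W_i$. By Lemma \ref{l.size}, (\ref{diag}) and (\ref{mode}), the matrix $M^{-1/2}(\hat H-A)M^{-1/2}$ has operator norm $\prec\gamma$ and Frobenius norm $\prec\Delta$. Consequently
\beq
\|M^{1/2}(\hat V-V)M^{1/2}\|\prec\gamma,\qquad\|M^{1/2}(\hat V-V)M^{1/2}\|_F\prec\Delta. \label{vhat}
\eeq
Let $\Gamma$ be deterministic and of bounded norm, and put $g_i=X_iV\Gamma VX_i\ts$. Using the resolvent identity twice,
$$
\tr\{\Gamma(V-\hat V)\}=\sum_i\tr[g_i\{\omega_i(\hat\eta_i)-W_i\}]+O_\prec(\Delta^2).
$$
Here $\omega_i(\hat\eta_i)-W_i=\Xi_i+\omega_i'[\xi_i]+(|X_ir|+|u_i|^2)O_\prec(1)$. The first term contributes $O_\prec(\Delta)$, by Khintchine's inequality. The second gives a sum of the form $Z_1$. The third contributes $O_\prec\{h(n^{1/2}\Delta+nh)\}=O_\prec(\Delta^2)$. Hence
\beq
\tr\{\Gamma(V-\hat V)\}\prec\Delta+\Delta^2. \label{trace}
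\eeq
Taking $\Gamma=P_j$, and combining with the denominator, gives
\beq
\sup_{\rho\in\cR}|2U^\omega(\rho)-Q(\rho)|\prec\Delta+\Delta^2. \label{uq}
\eeq

{\em The omitted term.} For $\omega_i=-l_i''$ we have $\partial\hat\beta/\partial\rho_j=-\hat VP_j\hat\beta$, so that
$$
2U_j^\omega-2\frac{\partial l_L}{\partial\rho_j}=\tr\Big(\hat V\frac{\partial\hat H}{\partial\rho_j}\Big)=\sum_il_i'''(\hat\eta_i)[X_i\hat VX_i\ts,\hat f_i],\qquad\hat f=X\hat VP_j\hat\beta.
$$
Now $\hat f-f=X\hat VP_jr-X\hat VX\ts\{\Xi+D(u)\}f$, which has norm $\prec\Delta$ by Lemma \ref{l.size} and (\ref{mode}). Replacing $\hat f$ by $f$ therefore costs $O_\prec(hn^{1/2}\Delta)$. Replacing $\hat\eta_i$ by $\eta_i$ then costs $|u||f|O_\prec(h)$. Replacing $\hat V$ by $V$ then costs $\|\tilde X\ts D(f)\tilde X\|_FO_\prec(\Delta)$, by (\ref{vhat}). All three costs are $\prec\Delta^2$, and the resulting sum has the form $Z_1$. Together with (\ref{uq}) for each weight, this proves (a).
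\end{proof}

\subsection{Comparison with the exact marginal likelihood}

We never approximate the marginal likelihood itself. Instead, an integration by parts under the posterior shows that twice its score is nearly the posterior mean of $Q$. By (\ref{uq}), $Q$ is nearly a function of $y$, so taking that mean hardly changes it.

\begin{proof}[Proof of Theorem \ref{t.score}(b)]
Under Assumption 3, $\hat\beta$ agrees with a function of $y$ with overwhelming probability. In the concave case it is the only stationary point. Otherwise it is the only one with predictors within $2n^{-\epsilon}$ of $\check\eta$, for a small fixed $\epsilon$. So we may regard $U^\omega$ as a function of $y$, set to zero where it is undefined.

First take $\rho=\rho^0$, so that $S=I$ and
$$
2\,\partial l_M/\partial\rho_j=\E(\tr P_j-\beta\ts P_j\beta\mid y).
$$
The log posterior density has gradient $X\ts s-\beta$. Put $G=VP_j(\beta+\tilde\beta)$, regarded as a function of $\beta$ for fixed $y$. All the terms involved have finite moments, so integration by parts gives
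$$
\E\{(X\ts s-\beta)\ts G+\dv G\mid y\}=0.
$$
Since $V(X\ts s-\beta)=\tilde\beta-\beta$, the first term in braces is $\tilde\beta\ts P_j\tilde\beta-\beta\ts P_j\beta$. With $\Xi_i=l_i''+W_i$, and $D$ as in (\ref{jac}), we have $\nabla\tilde\beta=VX\ts\{\Xi+D(\xi)\}X$. Hence $\dv G=\tr(P_jV)+R_j$, where
$$
R_j=\tr[XVP_jVX\ts\{\Xi+D(\xi)\}]+\tr\{XVX\ts D(XG)\}.
$$
We obtain the exact identity
\beq
2\,\partial l_M/\partial\rho_j=\E(Q_j-R_j\mid y). \label{identity}
\eeq
The term of $R_j$ containing $\Xi$ is $\prec\Delta$ by Khintchine's inequality. The other two have the form $Z_1$, because $XG$ is a field. So $R_j\prec\Delta+\Delta^2$ in every $L^q$, and the same holds for $\E(R_j\mid y)$.

Let $\mathcal{E}$ be the event $|Q-2U^\omega|>n^\epsilon(\Delta+\Delta^2)$. By (\ref{uq}) and Markov's inequality, $\Pr(\mathcal{E}\mid y)\prec n^{-a}$ for every $a$. Also $\E(|Q-2U^\omega|^2\mid y)\prec n^C$. Splitting the expectation on $\mathcal{E}$, and using the Cauchy-Schwarz inequality, gives $\E(Q\mid y)-2U^\omega\prec\Delta+\Delta^2$. With (\ref{identity}), this proves the bound at $\rho^0$.

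The same argument proves the bound at any $\rho\in\cR$ when the data are generated with that $\rho$, with constants uniform in $\rho$. On the event $l_M(\rho)\ge l_M(\rho^0)-2\log n$, the density of $y$ under $\rho^0$ is at most $n^2$ times its density under $\rho$. So under $\rho^0$, with overwhelming probability, the bound holds at all such points of any grid of polynomial size.

It remains to pass between grid points. The first two derivatives of $l_M$ are bounded by $C\{p^2+\E_\rho(|\beta|^4\mid y)\}$. Writing $\pi_\rho$ for the prior density, for a large enough constant $a$,
$$
\E\Big\{e^{-l_M(\rho^0)}\int_{|x|>n^a}|x|^4e^{l(x)}\sup_{\rho\in\cR}\pi_\rho(x)\,{\rm d}x\Big\}\le\int_{|x|>n^a}|x|^4\sup_{\rho\in\cR}\pi_\rho(x)\,{\rm d}x\le e^{-n},
$$
since $p\le n^C$. With overwhelming probability, both derivatives are therefore at most $n^C$ wherever $l_M(\rho)\ge l_M(\rho^0)-2\log n$. For a fine enough grid, every $\rho$ in the statement of (b) is then close to a grid point in that set, at which $\nabla l_M$ and $Q$ differ negligibly from their values at $\rho$. Applying (\ref{uq}) at both points completes the proof.
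\end{proof}

\section{Convergence and the resulting estimates \label{sec.conv}}

To turn a small error in the score into a small error in the estimate, the smoothing parameters must be identifiable. A superscript $0$ will denote evaluation at $\rho^0$.

\medskip\noindent{\bf Assumption 4}: $nh\ge n^{\epsilon_0}$. With $\bar F=I-M^{-1}$, the $m\times m$ matrix with entries $\tr(P_j^0\bar FP_k^0\bar F)$ has smallest eigenvalue at least $cnh$.

\medskip\noindent This is a condition on the design alone. The matrix is twice the Fisher information for $\rho$ in the Gaussian model with unit variance and the same $X$. The condition implies that the effective degrees of freedom of that model, $\tau=\tr\bar F$, are of order $nh$.

\begin{theorem}\label{t.est}
Let Assumptions 1, 2 and 4 hold, and let $\omega$ be any of the three weights. Let $\cB$ be the closed ball of radius $n^{-\delta}$ about $\rho^0$, where $\delta>0$ is any sufficiently small constant.

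(a) With overwhelming probability, update (\ref{update}) has exactly one fixed point $\hat\rho$ in $\cB$, and converges to it geometrically from every start in $\cB$, without step length control. Moreover $|\hat\rho-\rho^0|\prec(nh)^{-1/2}$.

(b) Let $\hat\rho_L$ and $\hat\rho_M$ maximize $l_L$ and $l_M$ over $\cB$. Then $|\hat\rho-\hat\rho_L|\prec n^{-1/2}+h$. If Assumption 3 also holds, then
$$
|\hat\rho-\hat\rho_M|\prec n^{-1/2}+h,\qquad l_M(\hat\rho_M)-l_M(\hat\rho)\prec h+nh^3.
$$

(c) Suppose that the penalties do not overlap, meaning that the ranks of $S_0,\ldots,S_m$ sum to $p$. Then with overwhelming probability $\hat\rho$ is the only fixed point in $\cR$, and (b) holds for the maximizers over $\cR$.
\end{theorem}
\begin{proof}
Take $\delta$ so small that $\gamma+(nh)^{-1/2}=O(n^{-2\delta})$. Write $x\approx x'$ if $x-x'\prec n^{-\delta/2}nh$, uniformly over $|\rho-\rho^0|\le n^{-\delta/2}$. Put $\hat F=S^{-1}-\hat V$, and let $\hat V_o$ be $\hat V$ for the weight $-l_i''$. Differentiation gives
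\begin{align*}
\partial b_j/\partial\rho_k&=\delta_{jk}b_j-2\hat\beta\ts P_j\hat V_oP_k\hat\beta,\\
\partial d_j/\partial\rho_k&=\delta_{jk}d_j-2\tr(P_jS^{-1}P_k\hat F)+\tr(P_j\hat FP_k\hat F)+\tr(\hat VP_j\hat V\,\partial\hat H/\partial\rho_k).
\end{align*}
The last term is $\sum_i|X_i\hat V_oP_k\hat\beta|O_\prec(h)\prec nh^{3/2}$, and so is $\approx0$. By (\ref{mode})--(\ref{trace}) and Lemma \ref{l.quad}, we may replace $\hat\beta$, $\hat V_o$ and $\hat F$ by $\tilde\beta$, $V$ and $F$. With $Y=I+V(I-S)$ we have
$$
\tilde\beta=Y\tilde\beta^0,\qquad V=YV^0,\qquad F=YF^0S^{-1},\qquad\|Y-I\|\le C|\rho-\rho^0|.
$$
So we may also replace each quantity by its value at $\rho^0$. Define $\bar d_j=\tr(P_j^0F^0)$ and $J_{jk}=\tr(P_j^0F^0P_k^0F^0)$. Lemma \ref{l.quad} and $V^0=I-F^0$ now give
\beq
d_j\approx b_j\approx\bar d_j,\qquad\partial(d_j-b_j)/\partial\rho_k\approx-J_{jk}, \label{slope}
\eeq
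while the separate derivatives of $d_j$ and $b_j$ are $\prec nh$.

For $x\in\mathbb{R}^m$ let $P=\sum_jx_jP_j^0$, so that $x\ts Jx=\tr(PF^0PF^0)$. This is increasing in $F^0\succeq0$. For each $\epsilon>0$ we have $F^0\succeq n^{-\epsilon}\bar F$ with overwhelming probability, so Assumption 4 gives $\|J^{-1}\|\prec(nh)^{-1}$. Next put $P_0^0=S_0$ and $x_0=0$. Expanding $\sum_{j=0}^m(P-x_jI)P_j^0(P-x_jI)\succeq0$ gives $P^2\preceq\sum_jx_j^2P_j^0$. Since $F^0\preceq I$, it follows that $J\preceq\Lambda=\text{diag}(\bar d_j)$.

On the log scale the update is $\Phi(\rho)=\rho+\log d-\log b$. By (\ref{slope}) it is well defined, with Jacobian $I-\Lambda^{-1}J+O_\prec(n^{-\delta/2})$. Use the norm $\{x\ts\Lambda x/(nh)\}^{1/2}$, which agrees with the Euclidean norm up to factors $O_\prec(1)$. In this norm $I-\Lambda^{-1}J$ is self-adjoint, with eigenvalues in $[0,1-n^{-\epsilon}]$ with overwhelming probability. Also $|\Phi(\rho^0)-\rho^0|\prec(nh)^{-1/2}$, by (\ref{uq}) and Lemma \ref{l.quad}. Hence $\Phi$ is a contraction of the ball of radius $n^{-3\delta/4}$ about $\rho^0$ in this norm. That ball contains $\cB$ and lies in the region where (\ref{slope}) holds. This proves (a).

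By (\ref{slope}), with overwhelming probability,
$$
(\rho-\hat\rho)\ts U^\omega(\rho)\le-n^{-\epsilon}nh|\rho-\hat\rho|^2\quad\text{for all }\rho\in\cB.
$$
Convexity of $\cB$ gives $(\hat\rho_M-\hat\rho)\ts\nabla l_M(\hat\rho_M)\ge0$. Theorem \ref{t.score}(b) applies at $\hat\rho_M$, so $|\hat\rho_M-\hat\rho|\prec(\Delta+\Delta^2)/(nh)=n^{-1/2}+h$. The argument for $\hat\rho_L$ is the same, using Theorem \ref{t.score}(a). Along the segment from $\hat\rho_M$ to $\hat\rho$ we have $U^\omega\prec\Delta+\Delta^2$. The same bound holds for $\nabla l_M$ until $l_M$ has fallen by $\log n$. The fall up to that point is $\prec(\Delta+\Delta^2)^2/(nh)\le2(h+nh^3)$, so the point is never reached. This proves (b).

Under the condition in (c), Cochran's theorem makes the $P_j^0$ mutually orthogonal projections. With $t_j=\lambda_j/\lambda_j^0$ we then have $S^2-S=\sum_j(t_j-1)P_j$. Also $V(A+A^2)V=F+F(S^2-S)F$, because $VA=FS$. Lemma \ref{l.quad} therefore gives
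$$
\sum_j(t_j-1)Q_j=-\tr\{(PSFS)^2\}+|\rho-\rho^0|O_\prec\{(nh)^{1/2}\},\qquad P=\sum_j(1-1/t_j)P_j^0.
$$
Since $x\ts SFSx=\min_z\{z\ts Az+(x-z)\ts S(x-z)\}$, we have $SFS\succeq cF^0$. So the trace is at least $n^{-\epsilon}nh|\rho-\rho^0|^2$. At a fixed point, or at a maximizer over the cube $\cR$, each component of the relevant score is zero or has the sign of $t_j-1$. By (\ref{uq}) and Theorem \ref{t.score}, such a point has $|\rho-\rho^0|\prec(nh)^{-1/2}$, and so lies in $\cB$.
\end{proof}

Identity (\ref{identity}) and Lemma \ref{l.quad} show that the Fisher information of the exact marginal likelihood is $O(n^\epsilon nh)$ for every $\epsilon$. So $(nh)^{-1/2}$ is the scale of the sampling error, up to factors $n^{o(1)}$. The differences between the estimates in (b) are smaller than this by the factor $\gamma$.

\section{Simple examples \label{sec.ex}}

The first example checks the design assumptions for periodic splines. Let the covariates be independent on the $d$-dimensional torus, with a density bounded above and away from zero. Use the trigonometric basis with frequencies $w\in\mathbb{Z}^d$ in a ball, and fix $\rho^0$. Take either the isotropic penalty $\text{diag}(|w|^{2r})$, or the $d$ overlapping tensor product penalties $\text{diag}(|w_j|^{2r})$, with $S_0$ covering the constant term. Suppose that $\alpha=2r/d>1$ and $n^{1/\alpha}\le p\le n^C$.

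The prior variances are bounded because $\alpha>1$. By the matrix Bernstein inequality \citep{tropp}, with probability tending to one, $X\ts X+S_\rho$ lies between constant multiples of $nI+S_\rho$. Condition on such a design. As all the penalties are diagonal, we can take
$$
h\asymp\sum_w(n+|w|^{2r})^{-1}\asymp n^{1/\alpha-1}.
$$
For Assumption 4, pass to coordinates with $S_{\rho^0}=I$, and let $\Pi$ project on the frequencies with $|w|^{2r}\le\epsilon n$. Then $\|(I-\bar F)\Pi\|^2\le C\epsilon$. For $P=\sum_jx_jP_j^0$ and large $n$, homogeneity of the penalties in $w$ gives $\|\Pi P\Pi\|_F^2\ge c|x|^2\,\text{rank}(\Pi)$, with $c$ independent of $\epsilon$. For a small fixed $\epsilon$, it follows that $\tr(P\bar FP\bar F)\ge\|\Pi\bar FP\bar F\Pi\|_F^2\ge c|x|^2n^{1/\alpha}$.

So Assumptions 2 and 4 hold whenever $\alpha>3/2$. This includes cubic splines, with $\alpha=4$. It also includes second order thin plate and tensor product smooths in two dimensions, for which $\alpha=2$ and $\tau^2/n$ does not tend to zero.

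The second example shows that the exponent in Assumption 2 is sharp. Take $k$ groups of $\nu$ observations, so that $n=k\nu$, with
\beq
y_{gi}\mid\beta\sim\text{Poisson}(e^{\beta_g}),\qquad\beta\sim N(0,I/\lambda),\qquad\lambda^0=\nu. \label{pois}
\eeq
The leverages are of order $1/\nu$, and $\tau=k/2$. When $k$ grows as a power of $n$, all our assumptions hold except possibly the upper limit on $h$.

\begin{theorem}\label{t.sharp}
In model (\ref{pois}) let $k,\nu\to\infty$. With probability tending to one, each estimating equation below has a unique root in a fixed small neighbourhood of $\rho^0$, equal to
$$
\rho^0+(8/k)^{1/2}Z_n+a/\nu+o_p(k^{-1/2}+\nu^{-1}).
$$
Here $Z_n$ is the same for all the equations and converges in distribution to $N(0,1)$, while $a$ is as follows.
\begin{center}
\begin{tabular}{lc}
Estimating equation & $a$\\ \hline
Exact marginal likelihood & $0$\\
Laplace approximation & $1/16$\\
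Fellner-Schall, observed or expected Hessian & $-1/16$\\
Fellner-Schall, outer product & $-35/16$
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
For one group let $x=\bar y-1$ and $t=\lambda/\nu$. The mode $b$ solves $e^b-1+tb=x$, so $|b|\le|x|/t$. Twice the contribution of the group to the Fellner-Schall estimating function is
$$
\psi=\frac{H}{H+t}-t\nu b^2,
$$
where $H=e^b$ for either Hessian, and $H=\nu^{-1}\sum_i(y_i-e^b)^2$ for the outer product. The Laplace version adds $tbe^b/(e^b+t)^2$ to the Hessian version. The exact version is $1-t\nu\E(\beta_g^2\mid y)$.

The variable $\nu^{1/2}x$ tends to $N(0,2)$, with all its moments. The posterior log density of $\nu^{1/2}(\beta_g-b)$ has its mode at zero and second derivative at most $-t$. So its moments are bounded, and tend to those of $N\{0,1/(1+t)\}$. Hence each version of $\psi$, with its first two derivatives in $\rho$, differs by $o(1)$ in $L^2$, uniformly on $\cR$, from
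$$
\psi_0=(1+t)^{-1}-t\nu x^2(1+t)^{-2}.
$$
At $t=1$ the variance of $\psi_0$ tends to $1/2$, and its derivative in $\rho$ is $-1/4$. The groups are independent, so the usual expansion of a root gives the stated form, with $a=4\lim\nu\E\psi$ evaluated at $t=1$. For the exact score this is zero.

For the others put $\varepsilon=1/\nu$. The Poisson and lognormal moments give $\E x=\varepsilon/2+O(\varepsilon^2)$ and, with errors $O(\varepsilon^3)$,
$$
\E x^2=2\varepsilon+9\varepsilon^2/4,\qquad\E x^3=10\varepsilon^2,\qquad\E x^4=12\varepsilon^2.
$$
Series inversion gives $b=x/2-x^2/16+x^3/192+O(x^4)$. Thus $b^2=x^2/4-x^3/16+7x^4/768+O(|x|^5)$, and
$$
\E b=\varepsilon/8+o(\varepsilon),\qquad\nu\E b^2=1/2+3\varepsilon/64+o(\varepsilon).
$$
Since $e^b/(e^b+1)=1/2+b/4+O(|b|^3)$, the Hessian version has $\nu\E\psi\to1/32-3/64=-1/64$. The extra Laplace term is $b/4+O(|b|^3)$, which adds $1/32$ to this limit.

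For the outer product, $H=\nu^{-1}\sum_i(y_i-\bar y)^2+b^2$. So $\E(H-1)=o(\varepsilon)$, $\E(H-1)^2=4\varepsilon+o(\varepsilon)$ and $\E|H-1|^3=o(\varepsilon)$. Now $H/(H+1)=1/2+(H-1)/4-(H-1)^2/8+O(|H-1|^3)$. Hence $\nu\E\psi\to-1/2-3/64=-35/64$.
\end{proof}

The ratio of bias to standard error is of order $k^{1/2}/\nu=k^{3/2}/n$. At $k\asymp n^{2/3}$ each approximate method has a shifted limiting distribution, and beyond this the bias dominates, while the exact estimator is unaffected. The proof also shows that the term omitted by the Fellner-Schall method has mean of order $k^2/n$. So for $n^{1/2}\ll k\ll n^{2/3}$ that term diverges, and yet it is harmless to omit it.

\section{Quasi-Newton Hessians \label{sec.qn}}

With the outer product weight, $\hat\beta$ can be found by a quasi-Newton method, and no second derivative is ever evaluated. It is natural to ask whether the quasi-Newton matrix could itself be used in (\ref{update}). In general it cannot.

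Take Gaussian data with unit variance and $S_\rho=\lambda I$. Call a method {\em path based} if it sees $X$ and $y$ only through the gradient of the total log likelihood $l$, evaluated first at zero, and afterwards at points in the span of the earlier gradients. This includes BFGS, SR1 and their limited memory forms, started from a multiple of the identity, with any rule for $\lambda$ and any number of iterations. It does not include methods that also compute selected columns of the Hessian, as some of those of \cite{k26} do.

\begin{theorem}\label{t.qn}
For every $C>1$ and $\epsilon>0$ there is a constant $C_1$ such that the following holds for all large $p$. For each path based method there are a $\lambda\in[1/C_1,1]$ and a design, with $X\ts X$ a projection of rank at least $p/C_1$, for which the method estimates $\lambda$ to within a factor $C$ with probability less than $\epsilon$.
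\end{theorem}
\begin{proof}
Let $H=X\ts X$ be a projection and let $z=X\ts y$, so that $z\sim N\{0,(1+1/\lambda)H\}$. The gradient at $\beta$ is $z-H\beta$, and $Hz=z$. By induction every evaluation point is a multiple of $z$, and everything that the method sees is determined by $z$.

Take an integer $r>1/\epsilon$, and put $\kappa=5C^2$ and $C_1=2\kappa^r$. In experiment $j=1,\ldots,r$, let $H$ be a uniformly random projection of rank $k_j=\lfloor p/\kappa^j\rfloor$. Let $1+1/\lambda=\zeta\kappa^j$, with $\zeta$ independent and uniform on $[1,2]$. Then $z$ is spherically symmetric, and $|z|^2/p$ is $\zeta$ times the independent factor $\kappa^j\chi^2_{k_j}/p$, which tends to one. So the laws of $z$ in the $r$ experiments merge in total variation.

Success in experiment $j$ requires the estimate of $1/\lambda$ to lie in $[\kappa^j/(2C),2C\kappa^j]$, and these intervals are disjoint. In some experiment the probability of success is therefore at most $1/r+o(1)$. The same bound then holds for some fixed $H$ and $\lambda$.
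\end{proof}

These are easy problems statistically, since $|z|^2/\text{rank}(H)$ estimates $1+1/\lambda$ consistently. The path never reveals the rank, whereas the scores of the individual observations do.

\section{Discussion}

Under the conditions given here, the generalized Fellner-Schall method recovers the exact marginal likelihood estimate to within a negligible fraction of its sampling error, for up to $n^{2/3-\epsilon}$ effective degrees of freedom. The reason is cancellation within the omitted term, which need not be small. Using third and fourth derivatives to optimize the Laplace approximation does not raise this exponent in general, and replacing second derivatives by outer products does not lower it. The choice of method can still affect the constants. In Theorem \ref{t.sharp} the bias of the outer product version is 35 times that of the Hessian version, which favours using the Hessian when it is available.

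The results have limits. The coefficients are drawn from a proper prior, so a fixed true function, or a misspecified likelihood, is not covered. Conditional independence excludes the Cox partial likelihood and hidden Markov models. We have not verified Assumption 1 for a Tweedie model with varying scale and power. Convergence of the iteration is local, and Assumption 4 requires the penalties to carry comparable amounts of information, although Theorem \ref{t.score} does not. Sharpness is proved for a random effects model, and whether the methods also fail for splines with $\alpha\le3/2$ remains open.

Finally, the biases of the Laplace and Fellner-Schall estimates cancel in the Poisson example. This depends on the value chosen for $\lambda^0$, but it raises the question of whether some update of similar cost could remove the bias of order $h$ in general.

\end{document}
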